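# A Fast Max-Plus Transform and the Complexity of Smooth Deterministic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discounted deterministic Markov decision processes (MDPs) with $d$-dimensional states, continuous actions, and smooth dynamics and rewards. No convexity or non-degeneracy is assumed. Max-plus methods represent the non-smooth value function with $N$ basis functions, and in general spend $N^2$ operations per Bellman update. We reduce this to $N^{1+o(1)}$ by adapting the dictionary to the dynamics at several scales. For a discount factor $\gamma$ and $L$-Lipschitz dynamics, this gives the optimal value function and a policy to precision $\varepsilon$ in time $\varepsilon^{-\kappa d-o(1)}$, with $\kappa=\max\{1/2,\log L/\log(1/\gamma)\}$. The $o(1)$ terms vanish as the order of smoothness grows, so the dimension of the actions disappears from the exponent. Under the strong exponential time hypothesis, no algorithm has a smaller exponent, whatever the order of smoothness.

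## 1 Introduction

The Bellman operator of a deterministic MDP commutes with maxima. It is therefore natural to approximate value functions by maxima of simple basis functions. This idea comes from optimal control [1, 2], and Bach [3] developed it for MDPs. His reduced value iteration costs $|\mathcal W|\cdot|\mathcal Z|$ operations per step for dictionaries $\mathcal W$ and $\mathcal Z$. Their sizes are exponential in the dimension, so he proposes adaptive dictionaries, without guarantees, and suggests multi-resolution methods. He also notes that optimal value functions are generally not smooth.

This raises the question of how much adaptivity can achieve when the *model* is smooth. In global optimization, $k$ derivatives bring the complexity down to $\varepsilon^{-O(d/k)}$ [4], and one could hope for the same in control. We show that smoothness removes the cost of maximizing over actions, but leaves an exponential dependence on the state dimension, whose rate we determine. After setting up the problem in Section 2, we contribute the following:

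- In Section 3, we show that $N\approx\varepsilon^{-\kappa d}$ quadratic basis functions represent the iterates of value iteration, in a form that can be evaluated in polylogarithmic time.
- In Section 4, we give a *fast max-plus transform*, which applies any smooth deterministic Bellman operator in time $N^{1+o(1)}$. To our knowledge, such running times were known only for special structures, such as the Legendre transform.
- In Section 5, we prove a matching conditional lower bound. It applies to all algorithms, even those asked for the value of a single state.

## 2 Smooth Deterministic Markov Decision Processes

Let $\mathcal S=[0,1]^d$ and $\mathcal A=[0,1]^m$, with $d,m\ge1$. Given dynamics $f:\mathcal S\times\mathcal A\to\mathcal S$, a reward $r$ and $\gamma\in(0,1)$, the optimal value function $V_*$ is the fixed point of
$$TV(s)=\max_{a\in\mathcal A}\ r(s,a)+\gamma V(f(s,a)).$$
For $k\ge2$, let $\mathcal M_k(B)$ be the class of MDPs in which:

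- $f$ and $r$ are $C^k$, with all partial derivatives of order $0,\dots,k$ bounded by $B$;
- each $f(\cdot,a)$ is $L$-Lipschitz for the Euclidean norm $|\cdot|$.

The *kernel form* $TV(s)=\max_{s'}\bar r(s,s')+\gamma V(s')$ used in [3] is the case $m=d$, $f(s,a)=a$, $L=0$.

**Model of computation.** The parameters $d,m,k,B$ and the rational numbers $\gamma,L$ are fixed, and $O(\cdot)$ may depend on them. The notation $\tilde O(\cdot)$ also hides powers of $\log(1/\varepsilon)$. Algorithms run on a word RAM and may evaluate $f$ and $r$, with arguments and answers of $\tilde O(1)$ bits. All auxiliary precisions below are at least $\varepsilon^{O(1)}$. An *$\eta$-oracle* for a function is a procedure that returns its value at any given point with error at most $\eta$.

**Complexity exponent.** Let $e_k$ be the infimum of all $e$ such that, for every $B$, some algorithm computes $V_*(s)$ to precision $\varepsilon$ in time $O(\varepsilon^{-e})$, for any state $s$ and any MDP in $\mathcal M_k(B)$. Propositions 4 and 5 give our main result:
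$$\kappa d\ \le\ e_k\ \le\ \kappa d+\frac{2\kappa(d+m)}{k},\qquad \kappa=\max\Big\{\frac12,\ \frac{\log L}{\log(1/\gamma)}\Big\}.\tag{1}$$
This holds for every $L>0$, and for the kernel form with $\kappa=1/2$. The upper bound is unconditional. The lower bound assumes the strong exponential time hypothesis (SETH) [5]: for each $\delta>0$, there is a clause width for which satisfiability on $n$ variables cannot be decided in time $O(2^{(1-\delta)n})$.

## 3 Approximation with Quadratic Dictionaries

### 3.1 Regularity of value iteration

A function $U$ on $\mathcal S$ is *$c$-semiconvex* if $U+\frac c2|\cdot|^2$ is convex. We call it *$K$-regular* if it is $K$-Lipschitz and $K$-semiconvex.

Let $V_t=T^t0$, and let $H$ be the first integer with $\gamma^HB/(1-\gamma)\le\varepsilon$, so that $\|V_H-V_*\|_\infty\le\varepsilon$. A standard estimate explains where $\kappa$ comes from (see proof in App. A.1).

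**Proposition 1.** *The functions $V_0,\dots,V_{H+1}$ are $M$-regular for an explicit $M\ge1$ with $M/\varepsilon=\tilde O(\varepsilon^{-2\kappa})$.*

### 3.2 Compiling a value function

Consider the basis functions $s\mapsto-K|s-z|^2$, for $z\in Z=[-1,2]^d$. In the notation of [3], the associated max-plus operator and its residuation are
$$\mathcal W\alpha(s)=\max_{z\in Z}\ \alpha(z)-K|s-z|^2,\qquad \mathcal W^+U(z)=\min_{s\in\mathcal S}\ U(s)+K|s-z|^2 .$$
For a $K$-regular $U$, we have $U=\mathcal W\mathcal W^+U$, and both optimization problems are convex. Moreover, $\mathcal W^+U$ has a Lipschitz gradient even when $U$ has kinks, so it can be stored on a coarse grid. This gives a variant of known constructions for convex bodies [6, 7] (see proof in App. A.3).

**Proposition 2.** *Fix $K\ge1$ and $\theta\in(0,1)$. Given an $\eta$-oracle for a $K$-regular function, with $\eta=O(1)$, one can build a table using $\tilde O(\eta^{-d/2})$ operations and oracle calls. The table alone provides a $(1+\theta)\eta$-oracle that runs in time $\tilde O(1)$.*

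We call this *compiling* the function. The factor $1+\theta$ matters, since a larger constant would be compounded over the $H$ steps of value iteration. Applied to $V_t/M$, Proposition 2 uses $N=\tilde O(\varepsilon^{-\kappa d})$ basis functions.

## 4 A Fast Max-plus Transform

To compile $TV$, we must evaluate it at about $N$ states. Each evaluation is a global maximization that may involve the whole table of $V$. We now share this work between states.

### 4.1 One Bellman update

Adding a quadratic function to $V$, and compensating in the reward, makes $V$ convex. Local interpolation makes $f$ and $r$ polynomial. With $I=(0,1)$, it thus suffices to study
$$U(s)=\sup_{a\in I^m}\ r(s,a)+G(f(s,a)),\qquad G\text{ convex}.\tag{2}$$
Our recursion leaves the class of polynomials, so we work with *semi-algebraic families*. These are maps depending on a parameter vector, whose joint graph is defined by finitely many polynomial conditions with rational coefficients. The algorithm receives the parameter vector, which is rational with $\tilde O(1)$ bits. The following is proved in App. B.2.

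**Proposition 3.** *Fix an integer $J\ge0$, constants $K\ge1$ and $\theta\in(0,1)$, and a semi-algebraic family. Assume that:*

- *$(f,r):I^d\times I^m\to[0,1]^d\times\mathbb R$ belongs to the family and is $C^2$, with partial derivatives of order $0,1,2$ bounded by $K$;*
- *$G$ is convex and $K$-Lipschitz on $[0,1]^d$, and is given by an $\eta$-oracle;*
- *$\rho\in(0,1]$ is rational, and $\rho^{2J}/K\le\eta\le K\rho^{2J}$.*

*Then $U$ in Eq. (2) is $O(1)$-regular, and a table for $U$ of precision $(1+\theta)\eta$ can be built with $\tilde O(\rho^{-(J+1)d})$ operations and oracle calls. Afterwards, an action within $O(\eta)$ of the supremum can be found for any $s$ in time $\tilde O(\rho^{-d})$.*

For $J\ge1$, the cost is $\tilde O(\eta^{-\frac d2(1+1/J)})$, which is almost linear in the size of the table when $J$ is large. The algorithm has three steps.

**Split.** The graph of the subdifferential of $G$ is a $d$-dimensional Lipschitz surface in $\mathbb R^{2d}$ [8]. Hence $G$ is the maximum of $O(\rho^{-d})$ pieces, on each of which both position and slope vary by $O(\rho)$. Each piece is affine up to a convex remainder of size $O(\rho^2)$. By max-plus additivity, the pieces can be treated separately.

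**Reparametrize.** For each piece, we maximize the affine part exactly and keep the state-action pairs within $O(\rho^2)$ of that maximum. This set may be thin, curved or singular. The Yomdin–Gromov lemma nevertheless covers it by a bounded number of smooth charts. In each chart, the rescaled remainder defines a new instance of Eq. (2), at precision $\eta/\rho^2$.

For example, suppose that the successors of $s$ form a circle centered at $s$. The states that can reach a given small ball form a thin annulus, and the charts are polar coordinates stretched in the radial direction.

**Merge.** We solve the new instances recursively and compile their maximum. There are $O(\rho^{-d})$ of them, each with $O(\rho^d\eta^{-d/2})$ basis functions. The total dictionary size is therefore of the same order at every level.

### 4.2 Fast value iteration

Applying Proposition 3 at each step of value iteration gives the upper bound in Eq. (1) (see proof in App. B.3).

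**Proposition 4.** *Let $\nu=2\kappa(d+m)/k$ and $\delta>0$. For MDPs in $\mathcal M_k(B)$, a deterministic algorithm makes $\tilde O(\varepsilon^{-\nu})$ evaluations of $f$ and $r$, runs in time $O(\varepsilon^{-\kappa d-\nu-\delta})$, and returns:*

*(a) an $\varepsilon$-oracle for $V_*$ that runs in time $\tilde O(1)$;*

*(b) a stationary policy, $\varepsilon$-optimal from every state, that can be evaluated in time $O(\varepsilon^{-\nu-\delta})$.*

**Algorithmic complexity.** The table compares the cost of an update when all methods use $N\approx\varepsilon^{-\kappa d}$ basis functions. Logarithmic factors are omitted, and $o(1)$ refers to $k\to\infty$.

| Method | Time per update | Kernel form |
|---|---|---|
| Search over a grid of actions | $N^{1+m/d}$ | $\varepsilon^{-d}$ |
| Dense reduced iteration [2, 3] | $N^2$ | $\varepsilon^{-d}$ |
| Fast max-plus transform | $N^{1+o(1)}$ | $\varepsilon^{-d/2-o(1)}$ |

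Some dependence on $k$ is unavoidable. In the kernel form, a $C^k$ bump of height of order $\varepsilon$ can be hidden in $\Omega(\varepsilon^{-2d/k})$ places. For $k=2$, the dense cost $\varepsilon^{-d}$ therefore cannot be improved.

## 5 Optimality among All Algorithms

For large $k$, Proposition 4 makes very few evaluations of the model. No information-theoretic argument can thus show that its running time is necessary. The obstruction is computational (see proof in App. C).

**Proposition 5.** *Assume SETH. Let $d,m\ge1$, $k\ge2$, $\gamma\in(0,1)$ and $L>0$. There is a $B$ such that, for every $\delta>0$, no algorithm computes $V_*(s)$ to precision $\varepsilon$ in time $O(\varepsilon^{-\kappa d+\delta})$ for all MDPs in $\mathcal M_k(B)$ and all given states $s$. The same holds for the kernel form, with $\kappa=1/2$.*

The proof stores a partial sum in the low-order digits of the state, and lets the actions choose the summands. Subset Sum then becomes the question of whether the origin can be reached. When the state takes $R$ values per coordinate, missing the origin costs about $R^{-1/\kappa}$. Precision $\varepsilon$ thus gives the MDP about $\varepsilon^{-\kappa d}$ usable memory states.

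In particular, greedy dictionaries, kernel methods and neural networks cannot improve the worst-case exponent on this class. They may still do better on MDPs with more structure, such as the dependence on few variables considered in [3].

**Related work.** Chow and Tsitsiklis [9] determined the complexity of MDPs with Lipschitz transition densities, which excludes deterministic dynamics. Gaubert, McEneaney and Qu [10] showed that quadratic dictionaries with a fixed Hessian generally need of order $\varepsilon^{-d/2}$ elements. For $\gamma L^2\le1$, we attain this exponent in total running time and, under SETH, extend the obstruction to all algorithms.

Linear-time updates are known for Monge matrices [11], for the Legendre transform [12], and, through the latter, for input-affine dynamics with separable costs [13]. The multi-level max-plus method of [14] works near optimal trajectories, under additional regularity assumptions. Kernel sums of squares [15] rely on smoothness of the value function itself.

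Our recursion is inspired by butterfly algorithms for oscillatory integrals [16], with semiconvexity in place of low rank. Alternating rescaling with reparametrization is Yomdin's technique for bounding volume growth [17, 18]. The lower bound builds on the hardness of Subset Sum proved in [19].

## 6 Conclusion

We have shown that adaptive max-plus dictionaries solve smooth deterministic MDPs with exponent $\kappa d$, and that this is optimal under SETH in the limit of high smoothness. The result is asymptotic. The constants in the reparametrization step are very large, and we have not implemented the algorithm. Explicit charts for particular dynamics could make it practical.

Two questions remain. One is to close the $O(1/k)$ gap in Eq. (1) for finite $k$. The other is to find the exponent for stochastic MDPs whose transitions have no density, since the splitting step relies on max-plus additivity.

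## A Properties of quadratic dictionaries

If $U$ is $\Lambda$-Lipschitz and $c$-semiconvex on $\mathcal S$, then for every $s_0\in\mathcal S$ there is a $p$ with $|p|\le\Lambda$ such that
$$U(s)\ge U(s_0)+p^\top(s-s_0)-\tfrac c2|s-s_0|^2\qquad\text{for all }s\in\mathcal S.\tag{3}$$
At points of differentiability we take the gradient, and elsewhere a limit of gradients. Conversely, having such a minorant at every point implies $c$-semiconvexity. Both constants are preserved by suprema.

### A.1 Proof of Proposition 1

Let $V_t$ have constants $\Lambda_t$ and $c_t$. Apply Eq. (3) to $V_t$ at $f(s_0,a)$, and evaluate it at $f(s,a)$. We have $|f(s,a)-f(s_0,a)|\le L|s-s_0|$, and the Hessian of $p^\top f(\cdot,a)$ is $O(\Lambda_t)$. For a constant $C$, we may therefore take
$$\Lambda_{t+1}=C+\gamma L\Lambda_t,\qquad c_{t+1}=C+C\Lambda_t+\gamma L^2c_t .$$
Let $\mu=\max\{1,\gamma L^2\}$, which is at least $\gamma L$. Then $\Lambda_t=O(t\mu^t)$ and $c_t=O(t^2\mu^t)$, so $M=O((H+1)^2\mu^H)$ works.

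If $\mu=1$, then $\kappa=1/2$ and $M=\tilde O(1)$. Otherwise, $\gamma^H=\Theta(\varepsilon)$ gives $\mu^H/\varepsilon=O(L^{2H})=O(\varepsilon^{-2\kappa})$. ∎

### A.2 Convex minimization with an inexact oracle

Nested ternary search is used for this purpose in [7]. We add a second stage to bring the error factor down to $1+\theta$.

**Lemma 1.** *Let $g$ be convex and $O(1)$-Lipschitz on a fixed box of $\mathbb R^d$, and fix $\theta\in(0,1)$. With $\tilde O(1)$ operations and calls to an $\eta$-oracle, one finds a point $x$ whose oracle answer is within $(1+\theta)\eta$ of $g_*=\min g$. In particular, $g(x)\le g_*+3\eta$.*

**Proof.** First let the box be $[0,1]$. Let $\Lambda$ be the Lipschitz constant and $x_*$ a minimizer. Query the two trisection points $x_1<x_2$ of the current interval, and discard the outer third next to the larger answer. Repeat until the length is below $\eta/\Lambda$.

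Suppose that $x_*$ is discarded, say to the right of $x_2$. Then $g(x_2)-g(x_1)\ge-2\eta$, and convexity gives
$$g_*\ge g(x_2)+\frac{x_*-x_2}{x_2-x_1}\big(g(x_2)-g(x_1)\big)\ge g(x_2)-2\eta .$$
If $x_*$ is never discarded, some queried point is within $\eta/\Lambda$ of it. In both cases, the point $x_0$ with the smallest answer satisfies $g(x_0)\le g_*+4\eta$.

Next, query the points $x_0\pm(1-\theta/4)^j$ that lie in $[0,1]$, for $j=0,1,\dots$, up to the first offset below $\theta\eta/\Lambda$. Either $|x_0-x_*|\le\theta\eta/\Lambda$, or one of these points equals $x_*+t(x_0-x_*)$ with $0\le t\le\theta/4$. In both cases, some queried point has $g\le g_*+\theta\eta$. The smallest answer thus lies in $[g_*-\eta,\ g_*+(1+\theta)\eta]$.

In dimension $d$, apply this to the partial minimum of $g$ over the last $d-1$ coordinates. That function is convex and Lipschitz, and is evaluated recursively. The final error is $(1+\theta)^d\eta$, and it remains to decrease $\theta$. ∎

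### A.3 Proof of Proposition 2

Let $U$ be the function, and let $\alpha=\mathcal W^+U$. The function $\Phi=U+K|\cdot|^2$ is $K$-strongly convex on $\mathcal S$, and $\alpha(z)=K|z|^2-\Phi^*(2Kz)$, where $\Phi^*$ is the Fenchel conjugate. This has two consequences:

- $z\mapsto\alpha(z)-K|s-z|^2$ is concave for each $s$.
- $\alpha$ has the $O(1)$-Lipschitz gradient $2K(z-s(z))$, where $s(z)$ is the minimizer that defines $\alpha(z)$.

We always have $\mathcal W\alpha\le U$. For $s_0$ and $p$ as in Eq. (3), the point $z=s_0+p/(2K)$ lies in $Z$ and satisfies $s(z)=s_0$. Hence $\mathcal W\alpha=U$.

Let $\theta'$ be a small constant, and take a grid on $Z$ with mesh $h$ of order $\theta'\sqrt\eta$. At each node $z_j$, Lemma 1 gives a value $\hat\alpha_j$ within $(1+\theta')\eta$ of $\alpha(z_j)$, and an approximate minimizer $s_j$. Strong convexity gives $|s_j-s(z_j)|=O(\sqrt\eta)$. The table consists of the pairs $(\hat\alpha_j,s_j)$.

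For $z\in Z$ with nearest node $z_j$, the number $\hat\alpha_j+2K(z_j-s_j)^\top(z-z_j)$ differs from $\alpha(z)$ by at most
$$(1+\theta')\eta+O(h\sqrt\eta+h^2)=(1+O(\theta'))\eta .$$
To evaluate $U(s)=\mathcal W\alpha(s)$, we use this oracle in Lemma 1. For $\theta'$ small enough, the error is at most $(1+\theta)\eta$. ∎

## B Analysis of the fast transform

### B.1 Smooth parametrizations

We use the Yomdin–Gromov lemma in the cellular form proved by Binyamini and Novikov [20].

**Lemma 2 ([20]).** *Let $\Sigma\subset I^e$ and $F:\Sigma\to I^{e'}$ be semi-algebraic. Then $\Sigma$ is the union of the images of finitely many semi-algebraic charts $\Theta$ with the following properties.*

- *The domain of $\Theta$ is a product of $e$ factors, each equal to $I$ or $\{0\}$.*
- *The $i$-th coordinate of $\Theta$ depends only on the first $i$ variables, and is strictly increasing in the $i$-th.*
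- *$\Theta$ and $F\circ\Theta$ are $C^2$, with partial derivatives up to order two bounded by an absolute constant.*

**Uniformity.** The lemma holds over every real closed field. By the usual compactness argument [20, 21], the number of charts and their description complexity stay bounded when $(\Sigma,F)$ ranges over a semi-algebraic family. Being a valid system of charts is a first-order condition on the coefficients that describe them. By semi-algebraic choice, the charts can therefore be taken to form semi-algebraic families in the same parameters.

**Computation.** Our recursion has bounded depth, so it involves finitely many families, which are fixed in advance. By quantifier elimination, membership in any of their sets is decided by the signs of finitely many fixed polynomials. The same holds for comparing the value of any of their functions with a rational number. Membership tests, and evaluations by bisection, thus take time $\tilde O(1)$.

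### B.2 Proof of Proposition 3

The function $G$ is a supremum of affine functions with slopes of norm at most $K$. Hence $U$ is a supremum of functions with bounded first and second derivatives, and it extends to an $O(1)$-regular function on $\mathcal S$. In particular, its arguments may be rounded, or moved slightly into $I^d$, at negligible cost.

We use induction on $J$, for all families and all $K,\theta$ at once. Let $\theta'$ satisfy $(1+\theta')^4\le1+\theta$.

If $J=0$, then $\eta\ge1/K$. Maximizing over an action grid of constant size gives a $(1+\theta')\eta$-oracle for $U$, and an action. We then compile $U$.

Now let $J\ge1$, so that $\eta\le K\rho^2$.

**Step 1: splitting $G$.** Let $\pi(z)$ be the minimizer of $G(y)+\frac12|y-z|^2$ over $y\in[0,1]^d$. The map $\pi$ is 1-Lipschitz. For each of the $O(\rho^{-d})$ points $z\in\rho\mathbb Z^d\cap[-K-1,K+2]^d$, Lemma 1 and strong convexity give a rational point $y_z$ with $|y_z-\pi(z)|\le\sqrt{6K}\rho$.

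Fix an integer $\lambda>2\sqrt d+\sqrt{6K}$, and set
$$p_z=z-y_z,\qquad Y_z=y_z+(-\lambda\rho,\lambda\rho)^d,$$
$$g_z(y)=\min_{y'\in[0,1]^d}\ G(y')-p_z^\top y'+\lambda\rho\|y-y'\|_1 .$$
The function $g_z$ is convex on $\mathbb R^d$, and $\lambda\rho$-Lipschitz for $\|\cdot\|_1$. We claim that, for $y\in[0,1]^d$,
$$G(y)=\max_{z:\ y\in Y_z}\ p_z^\top y+g_z(y).\tag{4}$$

Taking $y'=y$ shows that every term is at most $G(y)$. Conversely, let $p$ be a subgradient of $G$ at $y$ with $|p|\le K$, so that $y=\pi(y+p)$. Choose a grid point $z$ within $\sqrt d\rho$ of $y+p$. Then
$$|y-y_z|\le(\sqrt d+\sqrt{6K})\rho,\qquad |p-p_z|\le|y+p-z|+|y-y_z|<\lambda\rho .$$
The first bound gives $y\in Y_z$. The second, with the subgradient inequality, shows that $y'=y$ attains the minimum in $g_z(y)$. This proves Eq. (4).

**Step 2: removing the affine part.** Define
$$r_z=r+p_z^\top f,\qquad b_z(s)=\sup\{r_z(s,a):f(s,a)\in Y_z\},$$
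$$\Sigma_z=\big\{(s,a)\in I^{d+m}:\ f(s,a)\in Y_z,\ \ r_z(s,a)\ge b_z(s)-3d\lambda^2\rho^2\big\}.$$
The oscillation of $g_z$ on $Y_z$ is at most $2d\lambda^2\rho^2$. Consider a pair $(s,a)\notin\Sigma_z$ with $f(s,a)\in Y_z$. Its value of $r_z+g_z\circ f$ is exceeded by that of any action that comes within $d\lambda^2\rho^2$ of the supremum $b_z(s)$. By Eq. (4), it follows that
$$U(s)=\max_z\ \sup_{a:\ (s,a)\in\Sigma_z}\ r_z(s,a)+g_z(f(s,a)),\tag{5}$$
where an empty supremum equals $-\infty$.

**Step 3: reparametrizing.** With $\mathbf 1$ the vector of ones, define
$$F_z=\Big(\frac{\mathbf 1}2+\frac{f-y_z}{2\lambda\rho},\ \frac{r_z-b_z}{\rho^2}\Big),\qquad G_z(u)=\rho^{-2}g_z\big(y_z+\lambda\rho(2u-\mathbf 1)\big).$$
The map $F_z$ sends $\Sigma_z$ into $I^d\times[-3d\lambda^2,0]$. The function $G_z$ is convex and $2\sqrt d\lambda^2$-Lipschitz. Neither bound depends on $\rho$.

The pairs $(\Sigma_z,F_z)$ belong to a single semi-algebraic family, whose parameters are those of $(f,r)$ together with $(\rho,y_z,p_z)$. This family does not involve $G$.

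Apply Lemma 2, after a fixed affine rescaling of the last component of $F_z$. We get $O(1)$ charts of the form
$$\Theta_{z,i}(\xi,\zeta)=\big(\chi_{z,i}(\xi),\ \psi_{z,i}(\xi,\zeta)\big),$$
where $\chi_{z,i}$ gives the state and is injective, and $\psi_{z,i}$ gives the action. Replace each factor $\{0\}$ by a dummy variable, so that all domains equal $I^d\times I^m$. For $s$ in the image of $\chi_{z,i}$, let $\xi_{z,i}(s)$ be its preimage with dummy coordinates equal to $1/2$.

Write $(f_{z,i},r_{z,i})=F_z\circ\Theta_{z,i}$, and let
$$U_{z,i}(\xi)=\sup_{\zeta\in I^m}\ r_{z,i}(\xi,\zeta)+G_z(f_{z,i}(\xi,\zeta)).$$
The points of $\Sigma_z$ with state $s$ are exactly the points $\Theta_{z,i}(\xi_{z,i}(s),\zeta)$. Hence Eq. (5) becomes
$$U(s)=\max_{(z,i):\ s\in\chi_{z,i}(I^d)}\ b_z(s)+\rho^2\,U_{z,i}(\xi_{z,i}(s)).\tag{6}$$

**Step 4: recursion.** Lemma 1 gives an oracle for $G_z$ of precision $\eta'=(1+\theta')\eta/\rho^2$, using $\tilde O(1)$ calls to the oracle for $G$. Since $\eta'$ is of order $\rho^{2(J-1)}$, each $U_{z,i}$ satisfies the hypotheses for $J-1$, with a larger constant $K$. By induction, we obtain tables of precision $(1+\theta')\eta'$ for all of them, at total cost $O(\rho^{-d})\cdot\tilde O(\rho^{-Jd})$.

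Eq. (6) now gives an oracle for $U$ that runs in time $\tilde O(\rho^{-d})$. Its precision is $(1+\theta')^3\eta$, where one factor accounts for rounding $b_z$ and $\xi_{z,i}$. Compiling $U$ takes $\tilde O(\rho^{-Jd})$ calls to this oracle, and gives precision $(1+\theta')^4\eta$. The total cost is $\tilde O(\rho^{-(J+1)d})$.

**Actions.** Given $s$, choose the best pair $(z,i)$ in Eq. (6) according to the tables. Recursively find a $\zeta$ that is $O(\eta')$-optimal at a rounding of $\xi=\xi_{z,i}(s)$. The objective is Lipschitz, so $\zeta$ is also $O(\eta')$-optimal at $\xi$. By Eqs. (4) and (6), the action $\psi_{z,i}(\xi,\zeta)$ is $O(\eta)$-optimal, and it remains so after rounding. Each level takes time $\tilde O(\rho^{-d})$. ∎

### B.3 Proof of Proposition 4

Let $\eta=\varepsilon/M$, and fix $\theta>0$ such that $(1+\theta)\big((1+\theta)\gamma+\theta\big)\le1$. We build, by induction on $t$, a table of precision $\eta$ for the exact iterate $V_t/M$, which is 1-regular. The case $t=0$ is trivial. For the induction step, write
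$$\frac{V_{t+1}(s)}M=\max_a\ \tilde r(s,a)+G(f(s,a)),\qquad G=\frac{\gamma V_t}M+\frac12|\cdot|^2,\qquad\tilde r=\frac rM-\frac12|f|^2 .$$
The function $G$ is convex and $O(1)$-Lipschitz, and we have a $\gamma\eta$-oracle for it. The derivatives of $\tilde r$ up to order $k$ are $O(1)$.

**Interpolation.** Divide $\mathcal S\times\mathcal A$ into cubes of side $\sigma$, and rescale each to the unit cube. On each cube, interpolate $f$ and $\tilde r$ by polynomials of degree $k-1$ in each variable, at a fixed tensor grid. This operator is bounded and reproduces Taylor polynomials of degree $k-1$. The coefficients are therefore $O(1)$ and the error is $O(\sigma^k)$.

Contract the interpolant of $f$ towards the center of $\mathcal S$ by a factor $1-O(\sigma^k)$, so that its values lie in $\mathcal S$. Take $\sigma$ to be a small constant times $\eta^{1/k}$. The objective then changes by at most $\theta\eta$. This is done once, with $O(\sigma^{-(d+m)})=\tilde O(\varepsilon^{-\nu})$ evaluations.

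**Update.** Apply Proposition 3 on each cube, with $\rho$ of order $\eta^{1/(2J)}$. Taking the maximum over the $\sigma^{-m}$ cubes above a state gives an oracle for $V_{t+1}/M$ of precision $((1+\theta)\gamma+\theta)\eta$. By the choice of $\theta$, compiling it gives precision at most $\eta$.

Since $H=\tilde O(1)$ and $1/\eta=\tilde O(\varepsilon^{-2\kappa})$, the $H+1$ updates cost
$$\tilde O\big(\sigma^{-(d+m)}\,\eta^{-\frac d2(1+1/J)}\big)=\tilde O\big(\varepsilon^{-\kappa d-\nu-\kappa d/J}\big).$$
We choose $J>\kappa d/\delta$. The table of $V_H/M$ gives a $2\varepsilon$-oracle for $V_*$.

**Policy.** At a state $s$, choose the best cube in the last update, and take the action given by Proposition 3. This takes time $\tilde O(\sigma^{-m}+\rho^{-d})$ and yields an action $a$ with
$$r(s,a)+\gamma V_H(f(s,a))\ge TV_H(s)-O(\varepsilon).$$
Since $\|V_H-V_*\|_\infty\le\varepsilon$, the same inequality holds with $V_*$ in place of $V_H$. Summing it with discounts along a trajectory shows that the policy is $O(\varepsilon)$-optimal. Dividing $\varepsilon$ by a constant completes the proof. ∎

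## C Proof of Proposition 5

Subset Sum asks whether some subset of $n$ positive integers sums to a target $D$. We use the following result of [19]: *under SETH, for every $\delta>0$ there is a $\delta'>0$ such that Subset Sum cannot be solved in time $O(D^{1-\delta}2^{\delta'n})$.*

### C.1 From numbers to vectors

Let $q\ge2$ be a constant, chosen at the end, and let $R=\lfloor D^{1/d}\rfloor+1$. Split the integers into $q-1$ groups of nearly equal size. For $t=0,\dots,q-2$, let $X_t\subset\{0,\dots,R-1\}^d$ contain the base-$R$ digit vectors of the subset sums of group $t$ that are at most $D$. To account for carries, let
$$X_{q-1}=\Big\{-x:\ x\in\{0,\dots,qR\}^d,\ \textstyle\sum_jx_jR^{j-1}=D\Big\}.$$
This set has at most $(q+1)^d$ elements, since each coordinate is determined modulo $R$ by the previous ones.

The instance has a solution if and only if $x_0+\dots+x_{q-1}=0$ for some vectors $x_t\in X_t$. All partial sums have norm $O(R)$. Let $P=1+\sum_t|X_t|=O(2^{n/(q-1)})$.

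We translate $\mathcal S$ to $[-\frac12,\frac12]^d$. All cutoff functions below are $C^k$ and piecewise polynomial, with values in $[0,1]$. Let $\phi(u)$ equal $1$ for $|u|\le1$ and $0$ for $|u|\ge2$. Let $\phi_*(u)=(1-|u|^2)_+^{k+1}$, so that
$$\phi_*(0)=1,\qquad 1-\phi_*(u)\ge\min\{1,|u|^2\}.\tag{7}$$

### C.2 The MDP for $L>0$

Fix an $L$-Lipschitz $C^k$ map $f_0:\mathcal S\to[-\frac14,\frac14]^d$ with $f_0(s)=Ls$ near $0$. It is obtained by saturating each coordinate.

Only the first coordinate of the action is used. Divide its range into $P$ equal intervals. Label them by the pairs $(t,x)$ with $x\in X_t$, and by one extra symbol $*$. For each label $j$, choose two cutoffs whose derivatives up to order $k$ are $O(P^k)$:

- $\Psi_j$ is supported inside interval $j$ and equals $1$ on its middle half.
- $\psi_j$ is supported in that middle half and equals $1$ at its midpoint.

For a small constant $c>0$, set $\ell=cP^{-k}$, $h=c\ell/R$ and $\beta=c\ell^k$. The points $o_t=(3(q-t)\ell,0,\dots,0)$, for $t=0,\dots,q$, record the time step. Define
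$$f(s,a)=f_0(s)+\sum_{t,x}\Psi_{t,x}(a)\,\big(o_{t+1}-Lo_t+hL^{t+1-q}x\big),$$
$$r(s,a)=\beta\Big[-1+\psi_*(a)\,\phi_*(s/\ell)+\sum_{t,x}\psi_{t,x}(a)\,\phi\big((s-o_t)/\ell\big)\Big].$$

For each $a$, at most one label contributes, so $r\le0$. The shifts in $f$ have norm $O(\ell)$. For $c$ small enough, $f$ takes values in $\mathcal S$, and the derivatives of $f-f_0$ and of $r$ up to order $k$ are at most $1$. The MDP thus belongs to $\mathcal M_k(B)$, with $B$ independent of $q$ and of the instance.

Start from $s_0=o_0$. Suppose that at each time $u<t$, where $t\le q$, the action lies in the support of some $\psi_{u,x_u}$. By induction,
$$s_t=o_t+hL^{t-q}(x_0+\dots+x_{t-1}).$$
For small $c$, this point is within $\ell$ of $o_t$, in the region where $f_0$ is linear. It is at distance at least $2\ell$ from every other $o_u$. For $t<q$, any action outside the supports of the $\psi_{t,x}$ therefore earns $-\beta$.

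**If the instance has a solution,** play the corresponding midpoints, and then the midpoint of $*$ forever. The state reaches $0$ and stays there, and every reward is zero. Hence $V_*(o_0)=0$.

**If it has no solution,** consider any sequence of actions. Either it earns $-\beta$ before time $q$, or $h\le|s_q|\le\ell$. At a state with $|s|\le\ell$, Eq. (7) shows that the reward is at most $-\beta|s/\ell|^2$. Moreover, either the reward equals $-\beta$ or the next state is $Ls$. There are two cases.

- Suppose $\gamma L^2\le1$. The reward at time $q$ is at most $-\beta(c/R)^2$, and $1/\kappa=2$.
- Suppose $\gamma L^2>1$. Let $j$ be the largest integer with $L^j|s_q|\le\ell$. Some reward up to time $q+j$ is at most $-\beta/L^2$. Since $L^j\le R/c$, we have $\gamma^j=(L^j)^{-1/\kappa}\ge(c/R)^{1/\kappa}$.

In all cases, for a constant $c'>0$,
$$V_*(o_0)\le-c'\beta R^{-1/\kappa}.\tag{8}$$

### C.3 The MDP in kernel form

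Form a layered graph with a root in layer $0$ and, for each $x\in X_t$, a node $v$ in layer $t+1$ with $x_v=x$. Join all nodes of consecutive layers.

Set $\ell=c/P$, $h=c\ell/R$ and $\beta=c\ell^k$. Take $c$ small enough that $h$, and $h$ times the norm of any vector or partial sum, are at most $\ell/2$. Place the nodes at points $o_v\in[-\frac14,\frac14]^d$ that are at least $6\ell$ apart. With $\Delta_{uv}=o_v-o_u+hx_v$, define
$$\bar r(s,s')=\beta\Big[-1+\sum_{u\to v}\phi\Big(\frac{s-o_u}\ell\Big)\phi_*\Big(\frac{s'-s-\Delta_{uv}}\ell\Big)+\sum_{u\text{ in layer }q}\phi_*\Big(\frac{s-o_u}\ell\Big)\Big].$$
The terms of the sums have disjoint supports. Hence $\bar r\le0$, and for small $c$ its derivatives up to order $k$ are at most $1$.

A solution gives a path of zero reward from the root to some $o_u$ in layer $q$, where the state can stay forever. The value at the root is then $0$.

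Conversely, suppose that the first $q+1$ rewards of a trajectory from the root all exceed $-\beta\big(h/((q+1)\ell)\big)^2$. By Eq. (7) and induction, its first $q$ moves follow a path in the graph, each with error less than $h/(q+1)$. The state $s_q$ is also less than $h/(q+1)$ from the last point $o_u$ of this path. Thus $h|\sum_vx_v|<h$, and the integer vector $\sum_vx_v$ is zero. So, when there is no solution, Eq. (8) holds at the root with $\kappa=1/2$.

### C.4 Running time

In both constructions, an approximation of the initial value decides the instance, at a precision $\varepsilon$ with $1/\varepsilon=O(P^{k^2}R^{1/\kappa})$. Once the sets $X_t$ are listed, each evaluation of the model takes time polynomial in $n$ and $\log D$.

Suppose that an algorithm runs in time $O(\varepsilon^{-\kappa d(1-2\delta)})$ for some $\delta\in(0,1/2)$. Since $R^d=O(D)$, it solves Subset Sum in time
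$$P^{k^2\kappa d}\,D^{1-2\delta}\,\mathrm{poly}(n,\log D)=O\big(D^{1-\delta}\,2^{Cn/(q-1)}\big),$$
where $C=k^2\kappa d+1$ does not depend on $q$. Choosing $q$ with $C/(q-1)\le\delta'$ contradicts the result of [19]. ∎
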